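# What is an unknown record worth? An equivalence between the relaxed threat model and differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who does not hold the target record is weaker than the adversary of differential privacy (DP). We determine how much weaker, for arbitrary mechanisms, when records come from a common population and the adversary knows this population and all $n$ other records. Running any $\varepsilon$-DP algorithm with $\varepsilon\le1$ on a secret half of the data yields a Gaussian trade-off curve with parameter $O(\varepsilon/\sqrt n)$. Conversely, every mechanism which guarantees such a curve with parameter $\mu\le 1/(10\sqrt n)$ is itself $O(\mu\sqrt n)$-DP, with exponentially small $\delta$. The two threat models thus permit the same statistical tasks, with privacy parameters a factor $\sqrt n$ apart. For large budgets, we prove a sharp threshold at Gaussian DP parameter $\sqrt{2\log n}$. Using a fingerprinting attack which never sees the target, we also determine the optimal rates of mean estimation and stochastic convex optimisation up to logarithmic factors.

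## 1 Introduction

Differential Privacy (DP) [2] limits the success of *Membership Inference* (MI) by an adversary who knows both a database $D$ and a candidate record $x^*$. We call this the *DP Threat Model* (DPTM). In many applications, the content of $x^*$ is exactly what the adversary lacks. Kaissis et al. [1] formalised this situation as a *Relaxed Threat Model* (RTM) and named the resulting guarantee *Detection Resilience* (DR). They computed trade-off functions for Laplace and Gaussian noise. In their one-dimensional worst case, the adversary must replace a one-sided test by a two-sided one, which costs at most a factor of two in Type-I error.

Their analysis leaves out adaptive composition, discrete outputs and private selection. It also leaves open the question behind the relaxation: *what can be learned in the RTM that cannot be learned in the DPTM?* An answer must cover all mechanisms, including those designed to exploit the adversary's ignorance.

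We give an answer for the setting which motivates [1], where the target and the remaining records come from the same population. The population is arbitrary, and our general theorems assume nothing about dimension or the form of the algorithm. The relaxation turns out to be worth a factor $\sqrt n$ in the privacy parameter. To obtain this factor, the curator only has to set aside a secret random part of the data. Whatever the unknown record does to the output could then have been done by one of the records set aside.

**Contributions** (1) We prove that DP with parameter $\varepsilon=O(1)$ and Gaussian DR with parameter $\Theta(\varepsilon/\sqrt n)$ are equivalent for all statistical tasks (Theorem 1). (2) We show that the exchange rate becomes logarithmic for larger parameters (Theorem 2). (3) We give explicit bounds for fully adaptive algorithms such as DP-SGD [4], and locate the budget at which protection ends (Theorem 3). (4) We allow the adversary to insert records and to hold side information about the target (Corollary 1). (5) We determine optimal learning rates in the RTM. For product populations in dimension $d$, the sample complexity of mean estimation drops from $\tilde\Theta(d^{1/2})$ to $\tilde\Theta(d^{1/3})$ (Theorem 4).

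## 2 Background

**Related work** The closest work is [1]. Most other relaxations make the adversary uncertain about the *other* records [5, 6, 7, 8]. In that setting, Breutigam and Reischuk [7] obtain amplification by the sampling rate. Our adversary knows every other record, and our gain grows with $n$ at a fixed sampling rate. Balle et al. [9] and Swanberg et al. [10] place a prior on the target and bound the probability of guessing it. Their single-target bounds depend on the prior and the DP parameters, and do not improve with $n$. We are not aware of an earlier equivalence between the RTM and DP, or of lower bounds for general mechanisms in the RTM.

Several of our tools have earlier sources. Lemma 1 reduces the RTM to the *soft covering* problem of Wyner [11] and Han and Verdú [12], and the second-moment estimate in Theorem 3 is classical there. Averages of independent likelihood ratios also underlie amplification by shuffling [13, 14], which gives a similar $\sqrt n$ gain for local randomisers. Replacing approximate by pure indistinguishability follows [19], and the recursion over copies of a record in Theorem 2 is modelled on [20]. Our lower bounds build on fingerprinting [15, 16] with beta priors [17]. Those attacks correlate the output with the target record, which our adversary cannot do.

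**Differential privacy** Databases are finite multisets, and $D+x$ is $D$ with $x$ added. Record and output spaces are standard Borel. A *test* is a measurable function $\phi$ with values in $[0,1]$, and $U\phi$ is its mean under the law $U$. We write $\Phi$ for the standard normal CDF and $c,C$ for positive universal constants.

Two laws $U,V$ are *$(\varepsilon,\delta)$-close* if $U\phi\le e^\varepsilon V\phi+\delta$ and $V\phi\le e^\varepsilon U\phi+\delta$ for every test. They are *$\mu$-close* if $|\Phi^{-1}(U\phi)-\Phi^{-1}(V\phi)|\le\mu$ for every test, where equal infinite values have difference zero. Equivalently, their trade-off function is at least $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$. By [3], $\mu$-close laws are a post-processing of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Hence

$$\chi^2(U\|V)\le e^{\mu^2}-1,\qquad U,V\text{ are }\big(\varepsilon,\Phi(\mu/2-\varepsilon/\mu)\big)\text{-close for all }\varepsilon\ge0. \tag{1}$$

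A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP at size $n$* if $\mathcal M(D)$ and $\mathcal M(D+x)$ are $(\varepsilon,\delta)$-close for all $D$ of size $n$ and all $x$. Gaussian DP ($\nu$-GDP) is defined in the same way with $\nu$-closeness.

## 3 Hypothesis testing without the target record

**Security game** The curator publishes a mechanism $\mathcal M$, and the following game is played.

Step 1: The adversary chooses any distribution $P$ on records, called the *population*.

Step 2: The curator draws $n+1$ independent records from $P$. The first $n$ form $D$, which is handed to the adversary. The last one, $x^*$, is withheld.

Step 3: The curator picks a secret bit $b$ and releases $Y\sim\mathcal M(D)$ if $b=0$, or $Y\sim\mathcal M(D+x^*)$ if $b=1$.

Step 4: The adversary guesses $b$ from $P$, $D$ and $Y$.

In [1], the adversary chooses $D$ and no law is specified for $x^*$. To treat general mechanisms, one must say what it means not to know $x^*$: an adversary who could choose both $D$ and the law of $x^*$ would choose a point mass and recover the DPTM. Step 2 rules this out by tying both to one population. The Gaussian curves of [1] arise exactly in our game when $\mathcal M$ is a noisy sum and $P$ is uniform on a sphere about the origin, since the optimal test then thresholds the norm of the residual.

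Let $\mathcal M_b(D)$ be the law of $Y$ given $D$ and $b$, and let $V_b$ be the law of the adversary's *view* $(D,Y)$.

**Definition 1.** *At size $n$:*

- *The advantage against $\mathcal M$ is $\mathrm{Adv}(\mathcal M)=\sup_P\mathrm{TV}(V_0,V_1)$.*
- *$\mathcal M$ is $(\varepsilon,\delta)$-DR if $V_0$ and $V_1$ are $(\varepsilon,\delta)$-close for every $P$.*
- *$\mathcal M$ is $(\mu,\delta)$-Gaussian DR (GDR) if, for every $P$, there are kernels $\tilde{\mathcal M}_0,\tilde{\mathcal M}_1$ whose views are $\mu$-close and which satisfy $\mathrm{TV}(\tilde{\mathcal M}_b(D),\mathcal M_b(D))\le\delta$ for all $D$ and $b$.*

Thus $(\mu,0)$-GDR says that the adversary's trade-off function is at least $G_\mu$. This is the counterpart of $\lambda$-DR [1] with $\lambda=G_\mu$. As in approximate concentrated DP [18], the slack $\delta$ in GDR must hold for each database.

**Hold-out** For an algorithm $\mathcal A$ and $1\le m\le n$, let $\mathcal A^{(m)}$ be the mechanism which secretly selects $m$ of its input records, uniformly without replacement, and runs $\mathcal A$ on them. Put

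$$R=n+1-m.$$

The selection is made once, even if $\mathcal A$ makes many adaptive passes over its input. On independent samples, $\mathcal A^{(m)}$ has exactly the accuracy of $\mathcal A$ on $m$ samples.

**Lemma 1.** *Let $S$ consist of $m-1$ independent draws from $P$, and let $Z_1,\dots,Z_R$ be further independent draws. Let $K_x$ be the law of $\mathcal A(S+x)$, and set*

$$\hat K=\frac1R\sum_{j=1}^R K_{Z_j},\qquad \bar K=\int K_x\,P(\mathrm dx).$$

*Let $U_0$ and $U_1$ be the laws of $(S,Z,Y)$ when $Y\sim\hat K$ and $Y\sim\bar K$, respectively. Then the views of $\mathcal A^{(m)}$ are the images of $U_0$ and $\frac{R}{n+1}U_0+\frac m{n+1}U_1$ under the map $(S,Z,Y)\mapsto(S+Z_1+\dots+Z_R,Y)$.*

The adversary must therefore distinguish a population average from an empirical average of $R$ terms. This is the source of the square root in our main result.

**Theorem 1** (Equivalence of the threat models).

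*(i) If $\mathcal A$ is $(\varepsilon,\delta)$-DP at size $m-1$, then $\mathcal A^{(m)}$ is $\big(24\,\varepsilon e^{\varepsilon}/\sqrt R,\ \delta\big)$-GDR at size $n$.*

*(ii) If any mechanism $\mathcal M$ is $(\mu,\delta)$-GDR at size $n$ and $\mu\sqrt n\le1/10$, then $\mathcal M$ is $\big(15\mu\sqrt n,\ 42(\delta+e^{-n})\big)$-DP at size $n$.*

The conclusion of (ii) is ordinary worst-case DP, for every database and record, although the hypothesis concerns random databases.

By (i), any task which can be solved from $m$ independent samples under $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ can be solved from $2m$ samples under $(66\varepsilon/\sqrt m,\delta)$-GDR. By (ii), for $\delta\ge e^{-n}$ and $\mu\sqrt n\le1/10$, this construction is optimal for every task, up to constant factors in the sample size and privacy parameters. For example, suppose that the DP sample complexity is $\Theta(\Gamma/\varepsilon)$ for the relevant values of $\delta$. Then the GDR sample complexity is $\Theta((\Gamma/\mu)^{2/3})$ for $\mu\le c/\sqrt\Gamma$.

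**Larger parameters** For $R\asymp n$, part (i) reaches level $\mu$ from a budget $\varepsilon\asymp\log(1+\mu\sqrt n)$. The logarithm also has a converse, which rests on planting a record in the population.

**Lemma 2.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DR at size $n$. Fix a population $Q$, a record $x$, $\gamma\in(0,1)$ and $0\le k\le n$. Let $D$ consist of $k$ copies of $x$ and $n-k$ independent draws from $Q$. Independently, let $X$ equal $x$ with probability $\gamma$ and be drawn from $Q$ otherwise. Then $(D,\mathcal M(D))$ and $(D,\mathcal M(D+X))$ are $(\varepsilon,\delta/w)$-close, where $w=\binom nk\gamma^k(1-\gamma)^{n-k}$.*

**Theorem 2.** *Let $\mathcal M$ be $(1,\delta)$-DR at size $n$. Fix $\gamma\in[1/n,1/2]$ and integers $1\le J\le n$ and $N\ge2(n+1)$. Let $\mathcal M^\flat$ run $\mathcal M$ on $n+1$ draws with replacement from a database of size $N$. Under replacement of one record, $\mathcal M^\flat$ is $(\varepsilon^\flat,\delta^\flat)$-DP with*

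$$\varepsilon^\flat=\log2+J\log\frac{15}\gamma,\qquad \delta^\flat=e^{2\gamma n}\Big(\frac{240J}\gamma\Big)^J\delta+\Big(\frac{n+1}N\Big)^{J+1}.$$

*If $\mathcal M$ has expected excess risk at most $\alpha$ on every population, for a loss in $[0,1]$, then $\mathcal M^\flat$ has expected excess risk at most $\alpha+(n+1)/N$.*

Take $N\approx n^{1+\eta}$ for a fixed $\eta>0$, and let $J$ be a large constant. If $\delta=n^{-\omega(1)}$, then $\gamma=1/n$ gives $\varepsilon^\flat=O(\log n)$, with $\delta^\flat$ below any prescribed inverse polynomial. If $\mathcal M$ is $(\mu,0)$-GDR with $1/(4\sqrt n)\le\mu=o(1/\sqrt{\log n})$, then (1) allows $\delta=e^{-1/(8\mu^2)}$. The choice $\gamma=1/(32\mu^2n)$ now gives $\varepsilon^\flat=O(\log(1+\mu\sqrt n))$. This matches Theorem 1(i), at the cost of a factor $n^\eta$ in sample size.

## 4 Guarantees for specific mechanisms

**Gaussian mechanisms and DP-SGD** For numerical use, the advantage admits bounds with small constants. Their inputs are the outputs of a standard accountant for the whole training run: $\log(1+v)$ below is a Rényi DP bound of order two.

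**Theorem 3.** *All hypotheses on $\mathcal A$ are at size $m-1$.*

*(i) If $\chi^2(\mathcal A(S+x)\|\mathcal A(S))\le v$ for all $S,x$, then $\mathrm{Adv}(\mathcal A^{(m)})\le\frac12\sqrt{v/R}$. For $\nu$-GDP, one may take $v=e^{\nu^2}-1$.*

*(ii) If $\mathcal A$ is $(\varepsilon,\delta)$-DP, then $\mathrm{Adv}(\mathcal A^{(m)})\le\delta+\frac12\sqrt{e^\varepsilon/R}$.*

*(iii) Let $n\to\infty$ with $R=n^{1-o(1)}$ and $R=o(n)$, and fix $\eta\in(0,1)$. The supremum of $\mathrm{Adv}(\mathcal A^{(m)})$ over $\nu$-GDP algorithms tends to $0$ if $\nu^2\le(2-\eta)\log n$, and to $1$ if $\nu^2\ge(2+\eta)\log n$.*

For illustration, consider one million records of which $R=50\,000$ are held out. The table lists advantages. Ordinary amplification by subsampling would only multiply the first two columns by $0.95$.

| Budget | DPTM | Curve of [1], $d=1$ | Theorem 3(i) |
|---|---|---|---|
| $\nu=1$ | 0.38 | 0.21 | $\le0.003$ |
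| $\nu=2$ | 0.68 | 0.57 | $\le0.017$ |
| $\nu=3$ | 0.87 | 0.81 | $\le0.21$ |

**Poisson hold-out and adversarial records** Only part of the database needs to resemble the target.

**Corollary 1.** *Let $D=B+H$, where $B$ is any fixed database and $H$ consists of $h$ independent draws from the law $P$ of $x^*$. Suppose that $\mathcal A$ satisfies the hypothesis of Theorem 3(i) at all sizes. Discard each input record independently with probability $q\in(0,1)$ and run $\mathcal A$ on the rest. An adversary who knows $P$, $B$ and $H$ has advantage at most*

$$\frac{1+\sqrt v}{2\sqrt{q(h+1)}}.$$

This covers an adversary who learns that the target belongs to some subgroup. Condition on which records lie in the subgroup and on the values of all others. The corollary then applies with $h$ equal to the number of subgroup members in $D$.

## 5 Optimal learning rates

Theorem 1(ii) uses the trade-off curve at exponentially small error rates. We now show that, for two central problems, the factor $\sqrt n$ is optimal even under $(\varepsilon,\delta)$-DR with inverse polynomial $\delta$.

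In *mean estimation*, records lie in the unit ball of $\mathbb R^d$, and the risk is the expected Euclidean distance to the population mean. In *Stochastic Convex Optimisation* (SCO), losses are convex and 1-Lipschitz on the unit ball, and the risk is the expected excess population loss. Let $\mathfrak R$ be the minimax risk from $n+1$ samples among mechanisms which are $(\varepsilon,\delta)$-DR at size $n$. For SCO, we also take the worst case over losses.

**Theorem 4.** *Let $n\ge2$, $0<\varepsilon\le1$, $0<\delta\le(100n)^{-2}$ and $\Lambda=\log(1/\delta)$.*

*(i) For both problems,*

$$c\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{\varepsilon n^{3/2}}+\frac{\sqrt d}{n\sqrt{\log n}}\Big\}\ \le\ \mathfrak R\ \le\ C\Big(\frac1{\sqrt n}+\frac{\Lambda\sqrt d}{\varepsilon n^{3/2}}+\frac{\sqrt{d\Lambda}}n\Big).$$

*(ii) For mean estimation, suppose that accuracy and DR are required only for product populations on $\{\pm d^{-1/2}\}^d$. Then both bounds hold with their last summands deleted.*

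Up to logarithms, the DP rate $n^{-1/2}+\sqrt d/(\varepsilon n)$ [15, 21] thus holds in the RTM with $\varepsilon$ replaced by $\min\{1,\varepsilon\sqrt n\}$. For product populations, the cap at $1$ disappears. Small constant error then requires $\tilde\Theta((d/\varepsilon^2)^{1/3})$ samples, against $\tilde\Theta(\sqrt d/\varepsilon)$ under DP.

The attack behind the $n^{-3/2}$ term correlates the output with the sampling error of $D$. The adversary can compute this error, while a mechanism which sees only $D$ cannot predict it. Any correlation is therefore evidence of an additional record.

## 6 Conclusion

For data from a common population, withholding the target record is worth a factor $\sqrt n$ in the privacy parameter. A secret hold-out obtains this factor for every DP algorithm with a bounded budget, and no mechanism obtains more in the sense of Theorem 1.

The results have limits. They give no extra protection against an adversary who holds $x^*$, which includes offline attacks that evaluate the model at the candidate record [23]. The hold-out must remain secret, and neither the algorithm nor any inserted records may be chosen after seeing the honest records. Finally, the constants in Theorem 1 are not optimised, and we do not know whether the factor $n^\eta$ following Theorem 2 is necessary.

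## 7 Supplementary Material

### 7.1 An auxiliary result

Let $\psi(p)=\sqrt{\log(1/p)}$. Part (a) of the next lemma is a familiar consequence of concentrated DP [18].

**Lemma 3.** *(a) If $U,V$ are $\mu$-close, then $|\psi(U\phi)-\psi(V\phi)|\le\mu/\sqrt2$ for every test. (b) If $|\psi(U\phi)-\psi(V\phi)|\le\eta$ for every test, then $U,V$ are $6\eta$-close.*

*Proof.* Put $g=\psi\circ\Phi$ and $r(z)=\Phi'(z)/\Phi(z)=\mathbb E[-\xi\mid\xi\le z]$, where $\xi$ is standard normal. Then $r$ is decreasing and $g'=-r/(2g)$. Jensen's inequality gives $e^{sr(z)}\le e^{s^2/2}/\Phi(z)$. At $s=r(z)$, this reads $r\le\sqrt2g$. Thus $|g'|\le1/\sqrt2$, proving (a).

For $z\le0$, we have $r(z)\ge\max\{|z|,\sqrt{2/\pi}\}$, so

$$g(z)^2=\log2+\int_z^0r\le\Big(\frac\pi2\log2+1\Big)r(z)^2\le\frac94r(z)^2 .$$

Hence $|g'|\ge1/3$ on $(-\infty,0]$. The negative part of the interval between $\Phi^{-1}(U\phi)$ and $\Phi^{-1}(V\phi)$ therefore has length at most $3\eta$. The test $1-\phi$ gives the same bound for the positive part. $\square$

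### 7.2 Proofs

**Proof of Lemma 1.** Fix $D$. Choose $m-1$ of its records uniformly to form $S$, and call the remaining ones $Z_1,\dots,Z_R$. Adding a uniformly chosen $Z_j$ to $S$ produces a uniform selection of $m$ records. Thus, for $b=0$, we can generate $Y$ by choosing $S$ and sampling from $\hat K$.

For $b=1$, the target is left out with probability $R/(n+1)$, in which case $Y$ is generated as for $b=0$. Otherwise, the selection is $S+x^*$ with $S$ as above, and averaging over $x^*$ gives $\bar K$. Finally, when the records of $D$ are independent draws from $P$, so are those of $S$ and $Z$. $\square$

**Proof of Theorem 1(i).** *Removing $\delta$.* Fix $S$ and let $K_\varnothing$ be the law of $\mathcal A(S)$. Clip the density of $K_x$ so that it lies between those of $e^{-\varepsilon}K_\varnothing$ and $e^\varepsilon K_\varnothing$. By DP, this removes mass $a\le\delta$ and adds mass $a'\le\delta$. Restore total mass one by taking a convex combination with the upper envelope if $a>a'$, or with the lower envelope if $a<a'$. The resulting law $K'_x$ lies between the envelopes, and

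$$\mathrm{TV}(K_x,K'_x)\le\tfrac12(a+a'+|a-a'|)\le\delta.$$

Define $\tilde{\mathcal M}_b$ by substituting $K'_x$ for $K_x$ in the proof of Lemma 1. Then $\mathrm{TV}(\tilde{\mathcal M}_b(D),\mathcal M_b(D))\le\delta$ for every $D$. It suffices to prove that the corresponding $U_0,U_1$ are $24\varepsilon e^\varepsilon/\sqrt R$-close. Indeed, replacing $U_1$ by a mixture with $U_0$ and post-processing both preserve closeness.

*The likelihood ratio.* Let $k_x=\mathrm dK'_x/\mathrm dK_\varnothing\in[e^{-\varepsilon},e^\varepsilon]$ and $\bar k=\int k_xP(\mathrm dx)$. Then

$$L=\frac{\mathrm dU_0}{\mathrm dU_1}=\frac1R\sum_{j=1}^R\ell_j,\qquad \ell_j=\frac{k_{Z_j}(Y)}{\bar k(Y)} .$$

Under $U_1$, the $Z_j$ are independent of $(S,Y)$. Given $(S,Y)$, the $\ell_j$ are therefore i.i.d. with mean one, and they lie in an interval $[z,ze^{2\varepsilon}]$ containing $1$. With $\beta=1-e^{-2\varepsilon}\le\min\{1,2\varepsilon\}$, it follows that

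$$|\ell_j-1|\le\beta e^{2\varepsilon},\qquad \operatorname{Var}(\ell_j\mid S,Y)\le(1-z)(ze^{2\varepsilon}-1)\le\beta^2e^{2\varepsilon}/4 .$$

Put $v_0=\beta^2e^{2\varepsilon}/(4R)$ and $c_0=\beta e^{2\varepsilon}/(3R)$. Bernstein's bound [22, Ch. 2] gives

$$\log\mathbb E_{U_1}e^{s(L-1)}\le\frac{v_0s^2}{2(1-c_0|s|)}\qquad(|s|<1/c_0).$$

*Arbitrary tests.* The laws are mutually absolutely continuous, so we need only consider tests with $U_1\phi=e^{-t}$ and $0<t<\infty$. Apply Jensen's inequality under the law with density $\phi/U_1\phi$ with respect to $U_1$. This yields

$$s\Big(\frac{U_0\phi}{U_1\phi}-1\Big)\le t+\frac{v_0s^2}{2(1-c_0|s|)} .$$

Optimising over $s$ of either sign and writing $u=e^\varepsilon\sqrt{t/R}$, we obtain

$$\Big|\frac{U_0\phi}{U_1\phi}-1\Big|\le\sqrt{2v_0t}+c_0t=\beta\Big(\frac u{\sqrt2}+\frac{u^2}3\Big).$$

If $u\le1/2$, the right side is at most $\beta u\le1/2$, so $|\log(U_0\phi/U_1\phi)|\le2\beta u\le4\varepsilon u$. If $u>1/2$, the same bound follows from $|\log L|\le2\varepsilon$. In both cases,

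$$|\psi(U_0\phi)-\psi(U_1\phi)|\le\frac{|\log(U_0\phi/U_1\phi)|}{\sqrt t}\le\frac{4\varepsilon e^\varepsilon}{\sqrt R}.$$

Lemma 3(b) completes the proof. $\square$

**Proof of Theorem 1(ii).** Fix a database $D$ of size $n$, a record $x$ and an output event $F$. Let $P_0$ be the empirical distribution of $D$, and let $P_1$ be the equal mixture of $P_0$ and the point mass at $x$. If the records of $D$ have multiplicities $n_j$, then $n$ draws from $P_0$ produce exactly $D$ with probability

$$\frac{n!}{n^n}\prod_j\frac{n_j^{n_j}}{n_j!}\ge e^{-n}.$$

Under either population, $D$ thus occurs with probability $w\ge2^{-n}e^{-n}\ge e^{-2n}$.

Fix one of the two populations, and let $u,u'$ be the two numbers $\tilde{\mathcal M}_b(D)(F)$, in either order. Apply Lemma 3(a) to the test "the database equals $D$ and $Y\in F$". It gives $\psi(wu)\le\psi(wu')+\mu/\sqrt2$. If $u'\ge e^{-n}$, then $\psi(wu')^2\le3n$, and squaring shows that

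$$\log(u'/u)\le\mu\sqrt{6n}+\mu^2/2\le y,\qquad\text{where } y=2.5\,\mu\sqrt n\le1/4 .$$

Hence $u'\le e^yu+e^{-n}$ in all cases.

Now let $a=\Pr(\mathcal M(D)\in F)$, and let $a_i=\Pr(\mathcal M(D+X)\in F)$ with $X\sim P_i$. Returning from $\tilde{\mathcal M}_b$ to $\mathcal M_b$, with $\delta_1=3\delta+e^{-n}$, we get

$$e^{-y}a-\delta_1\le a_i\le e^ya+\delta_1\qquad(i=0,1).$$

Since $\Pr(\mathcal M(D+x)\in F)=2a_1-a_0$,

$$(2e^{-y}-e^y)\,a-3\delta_1\ \le\ \Pr(\mathcal M(D+x)\in F)\ \le\ (2e^y-e^{-y})\,a+3\delta_1 .$$

The AM–GM inequality gives $2e^y-e^{-y}\le e^{3y}$. Also, $2e^{-y}-e^y\ge e^{-6y}$ on $[0,1/4]$, because the convex function $e^{2y}+e^{-5y}$ is at most $2$ at both endpoints. So $\mathcal M(D)$ and $\mathcal M(D+x)$ are $(6y,3e^{6y}\delta_1)$-close. Finally, $6y=15\mu\sqrt n$ and $3e^{3/2}\delta_1\le42(\delta+e^{-n})$. $\square$

**Proof of Lemma 2.** Let $P$ be the law of $X$. The law of $n$ draws from $P$ is a mixture in which the law of $D$ has weight $w$. The latter thus has a density $f\le1/w$ with respect to the former. For any test $\phi$, apply DR for the population $P$ to the test $wf(D)\phi(D,Y)$, and divide by $w$. $\square$

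**Proof of Theorem 2.** Consider databases $E+x$ and $E+x'$ of size $N$ and an output event $F$. Let $Q$ be the empirical distribution of $E$. Let $p_k$ be the probability of $F$ when $\mathcal M$ receives $k$ copies of $x$ and $n+1-k$ draws from $Q$. Define $o_k$ in the same way with $n-k$ draws.

For $k<J$, apply Lemma 2 with the mixing weights $\gamma$ and $\gamma/16$. Since $\binom nk\ge(n/k)^k$ and $1/n\le\gamma\le1/2$, we have $w\ge(16J)^{-J}e^{-2\gamma n}$ in both cases. With $\tau=(16J)^Je^{2\gamma n}\delta$, this gives

$$\gamma p_{k+1}\le e\,o_k+\tau,\qquad o_k\le e\,(p_k+\gamma p_{k+1}/16)+\tau .$$

Eliminating $o_k$ yields $\gamma p_{k+1}\le14p_k+7\tau$, and so $p_{k+1}+\tau\le(15/\gamma)(p_k+\tau)$. Therefore $p_k\le(15/\gamma)^J(p_0+\tau)$ for all $k\le J$.

The differing position is sampled more than $J$ times with probability at most $((n+1)/N)^{J+1}$. It is never sampled with probability at least $1/2$. Thus

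$$\Pr(\mathcal M^\flat(E+x)\in F)\le(15/\gamma)^Jp_0+\delta^\flat,\qquad\Pr(\mathcal M^\flat(E+x')\in F)\ge p_0/2,$$

which proves the privacy claim.

For accuracy, apply the guarantee of $\mathcal M$ to the empirical distribution of the $N$ records. The expected empirical loss of the output is then at most the optimal population loss plus $\alpha$. At least $N-n-1$ positions are never sampled, and the records there are independent of the output. The expected population loss therefore exceeds the expected empirical loss by at most $(n+1)/N$. $\square$

**Proof of Theorem 3.** By Lemma 1, it suffices for (i) and (ii) to bound $\mathbb E\,\mathrm{TV}(\hat K,\bar K)$ for each fixed $S$. Let $K_\varnothing$ be the law of $\mathcal A(S)$. For any functions $k_x$, independence and the Cauchy–Schwarz inequality give

$$\mathbb E\int\Big|\frac1R\sum_jk_{Z_j}-\mathbb Ek_{Z_1}\Big|\,\mathrm dK_\varnothing\le\Big(\frac1R\int\operatorname{Var}(k_{Z_1})\,\mathrm dK_\varnothing\Big)^{1/2}. \tag{2}$$

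(i) Take $k_x=\mathrm dK_x/\mathrm dK_\varnothing$ and use $\operatorname{Var}(k_{Z_1})\le\mathbb E(k_{Z_1}-1)^2$.

(ii) Let $k_x$ be the density of $\min\{K_x,e^\varepsilon K_\varnothing\}$. Then $\int k_x^2\,\mathrm dK_\varnothing\le e^\varepsilon$, so (2) is at most $\sqrt{e^\varepsilon/R}$. The discarded parts of $\hat K$ and $\bar K$ have mass at most $\delta$ each, and together add at most $\delta$ to the total variation distance.

(iii) Below the threshold, take $\varepsilon=(1-\eta/4)\log n$. Then $e^\varepsilon/R\to0$ and $\Phi(\nu/2-\varepsilon/\nu)\to0$, so (1) and part (ii) apply.

Above the threshold, let $P$ be uniform on $L=\lceil n\log n\rceil$ symbols. Let $\mathcal A$ output $\nu$ times the histogram of its input plus $\mathcal N(0,\mathbf I_L)$, which is $\nu$-GDP. The adversary guesses $b=1$ if the coordinate of some symbol absent from $D$ exceeds $\sqrt{2\log L}$. The Type-I error is at most $L\Phi(-\sqrt{2\log L})\to0$. If $b=1$, the target is absent from $D$ and is selected with probability at least $1-n/L-R/(n+1)\to1$. Its coordinate is then $\mathcal N(\nu,1)$, and $\nu-\sqrt{2\log L}\to\infty$. The power therefore tends to one. $\square$

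**Proof of Corollary 1.** The retained part of $B$ has the same law for both values of $b$. Condition on it and absorb it into $\mathcal A$. Let $m$ be the number of other retained records, and set $R=h+1-m$ and $r=q(h+1)$.

For $b=1$, we have $R\sim\mathrm{Bin}(h+1,q)$. The law of $R$ for $b=0$ has density $R/r$ with respect to this one. The two laws are thus at total variation distance $\frac12\mathbb E_1|R/r-1|\le1/(2\sqrt r)$.

Given $1\le m\le h$, the views are those of $\mathcal A^{(m)}$ at size $h$, and their distance is at most $\frac12\sqrt{v/R}$. For $m=0$, they coincide. Averaging under $b=0$ gives $\sqrt v\,\mathbb E_1[\sqrt R]/(2r)\le\sqrt v/(2\sqrt r)$. The sum of the two bounds is the claim. $\square$

**Proof of Theorem 4, lower bounds.** Let $P_\theta$ be the product population on $\{\pm d^{-1/2}\}^d$ with mean $\theta$. Consider the linear loss $-\langle y,x\rangle$, a DR mechanism whose outputs satisfy $\|Y\|\le1$, and its risk

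$$\alpha=\sup_\theta\mathbb E\big[\|\theta\|-\langle Y,\theta\rangle\big].$$

It suffices to bound $\alpha$ from below. Indeed, normalising a mean estimate $Y'$ produces an output with excess loss at most $2\|Y'-\theta\|$, and post-processing preserves DR.

*The prior.* For $s\ge1$, draw the variables $(1+\sqrt d\,\theta_j)/2$ independently from $\mathrm{Beta}(s,s)$. Below, $\mathbb E_b$ averages over $\theta$ and over the game with population $P_\theta$ and bit $b$. We have $\mathbb E\|\theta\|^2=1/(2s+1)$ and $\mathbb E\|\theta\|^4\le3/(2s+1)^2$. Hölder's inequality gives $\mathbb E\|\theta\|\ge1/(3\sqrt s)$, so

$$\kappa:=\mathbb E_1\langle Y,\theta\rangle\ge\frac1{3\sqrt s}-\alpha. \tag{3}$$

Put $N=n+2s$. By conjugacy, the coordinates of $\theta$ are independent given $D$, with variances at most $1/(dN)$. The posterior means given $D$ and given $(D,x^*)$ are

$$\hat\theta=\frac1N\sum_{x\in D}x,\qquad\tilde\theta=\frac1{N+1}\sum_{x\in D+x^*}x=\hat\theta+\frac{x^*-\hat\theta}{N+1}.$$

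*First term.* We have $\kappa=\mathbb E_1\langle Y,\tilde\theta\rangle$ and

$$\mathbb E\|\tilde\theta\|^2=\mathbb E\langle\tilde\theta,\theta\rangle=\frac{n+1}{(N+1)(2s+1)}\le\frac{n+1}{4s^2}.$$

Thus $\kappa\le\sqrt{n+1}/(2s)$. With $s=9(n+1)$, (3) gives $\alpha\ge1/(18\sqrt{n+1})$.

We may assume $\alpha\le1/6$, and from now on we take $s=1/(36\alpha^2)$. Then $1\le s\le9(n+1)$, $N\le28n$ and $\kappa\ge1/(6\sqrt s)$.

*Two scores.* Define

$$I=\langle x^*-\hat\theta,Y\rangle,\qquad T=\langle\theta-\hat\theta,Y\rangle .$$

Both are bounded by $2$ in absolute value, and the RTM adversary can compute $T$.

For $b=1$, condition on $Y$ and the multiset $D+x^*$. By exchangeability, $x^*$ is a uniformly chosen element of this multiset, so its conditional mean is $\frac{N+1}{n+1}\tilde\theta$. Since $x^*-\hat\theta=\frac{N+1}N(x^*-\tilde\theta)$,

$$\mathbb E_1I=\frac{N+1}N\cdot\frac{2s\kappa}{n+1}\ge\frac{N+1}N\cdot\frac{\sqrt s}{3(n+1)}. \tag{4}$$

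Conditioning on $(D,x^*,Y)$ instead gives

$$\mathbb E_1T=\mathbb E_1\langle\tilde\theta-\hat\theta,Y\rangle=\frac{\mathbb E_1I}{N+1}\ge\frac{\sqrt s}{3N(n+1)}. \tag{5}$$

*Second term.* For $b=0$, the output is independent of $\theta$ given $D$. Hence $\mathbb E_0T=0$ and $\mathbb E_0T^2\le1/(dN)$. For each $\theta$, apply DR to the positive and negative parts of $T/2$. Averaging over $\theta$ yields

$$\mathbb E_1T\le\mathbb E_0T+(e^\varepsilon-1)\,\mathbb E_0|T|+4\delta\le\frac{2\varepsilon}{\sqrt{dN}}+4\delta .$$

Combine this with (5) and $4\delta N(n+1)\le1/6\le\sqrt s/6$. We obtain $\sqrt s\le12\varepsilon(n+1)\sqrt{N/d}$, that is, $\alpha\ge c\sqrt d/(\varepsilon n^{3/2})$. Only product populations have been used so far, which proves the lower bound in (ii).

*Third term.* Apply Lemma 2 with $Q=P_\theta$, $k=0$ and $\gamma=1/n$, so that $w\ge1/4$. Use the test $\mathbf 1\{\langle x-\hat\theta,Y\rangle>a\}$, and then average over $x\sim P_\theta$ and over $\theta$. This gives

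$$\Pr\nolimits_1(I>a)\le en\Pr\nolimits_0(I>a)+4n\delta .$$

For $b=0$, given $(D,Y)$, the record $x^*$ has independent coordinates and mean $\hat\theta$. Hoeffding's inequality gives $\Pr_0(I>a)\le e^{-a^2d/2}$. With $a=2\sqrt{\log(100n)/d}$, it follows that

$$\mathbb E_1I\le a+2(e+4)n(100n)^{-2}.$$

By (4), $a\ge\sqrt s/(5n)$. Therefore $\alpha\ge c\sqrt d/(n\sqrt{\log n})$. The maximum of the three bounds is at least a third of their sum. $\square$

**Proof of Theorem 4, upper bounds.** (i) For $\varepsilon_0\le1$ and $\delta_0\le m^{-2}$, there are algorithms on $m$ samples which are $(\varepsilon_0,\delta_0)$-DP under replacement and have risk

$$O\Big(\frac1{\sqrt m}+\frac{\sqrt{d\log(1/\delta_0)}}{\varepsilon_0m}\Big).$$

For mean estimation, the Gaussian mechanism achieves this. For SCO, it is the main result of [21], which includes non-smooth losses. Give such an algorithm its input in random order, and pad inputs of size $m-1$ with a fixed record. It is then DP at size $m-1$ in our sense.

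Take $m=\lceil n/2\rceil$, $\delta_0=\delta/8$ and $\varepsilon_0=\min\{1,c\varepsilon\sqrt{n/\Lambda}\}$. By Theorem 1(i), the hold-out mechanism is $(\mu,\delta/8)$-GDR with $\mu\le100c\varepsilon/\sqrt\Lambda$. For small $c$, (1) shows that the modified views are $(\varepsilon,\delta/2)$-close. Returning to the actual views adds at most $(1+e)\delta/8\le\delta/2$. Substituting $\varepsilon_0$ into the risk proves the bound.

(ii) Rescale records to $\{\pm1\}^d$. At both sizes, release the sample mean plus $\sigma G/(n+1)$, where $G\sim\mathcal N(0,\mathbf I_d)$ and

$$\sigma^2=C\Big(\frac{d\Lambda^2}{\varepsilon^2n}+\frac{\Lambda\sqrt d}\varepsilon\Big).$$

Let $\bar x$ be the mean of $D$. Given $D$, an invertible affine map turns the two outputs into

$$G\qquad\text{and}\qquad G+\frac{\theta-\bar x}\sigma+\xi,\qquad\text{where }\xi=\frac{x^*-\theta}\sigma .$$

By McDiarmid's inequality, $\|\theta-\bar x\|^2=O(d\Lambda/n)$ except with probability $\delta/4$. For such $D$ and large $C$, (1) shows that $G$ and $G+(\theta-\bar x)/\sigma$ are $(\varepsilon/2,\delta/4)$-close.

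It remains to compare $G+\xi$ with $G$. Their log-likelihood ratio at $z$ is $W=\sum_jW_j$, where $W_j=\log\mathbb E\exp(\xi_jz_j-\xi_j^2/2)$. Jensen's inequality and Hoeffding's lemma give

$$-\frac1{2\sigma^2}\le W_j\le\frac{z_j^2}{2\sigma^2}.$$

Under either law, the $z_j$ are independent and $O(1)$-sub-Gaussian. The $W_j$ are thus independent with sub-exponential norm $O(\sigma^{-2})$. Moreover, $e^{W_j}$ has mean one under the law of $G$, and $e^{-W_j}$ has mean one under the law of $G+\xi$. The inequality $|e^w-1-w|\le w^2e^{|w|}$ then gives $|\mathbb EW_j|=O(\sigma^{-4})$ under both. By Bernstein's inequality,

$$|W|=O\Big(\frac d{\sigma^4}+\frac{\sqrt{d\Lambda}+\Lambda}{\sigma^2}\Big)\le\frac\varepsilon2$$

except with probability $\delta/4$ under either law. The two laws, and their common translates, are therefore $(\varepsilon/2,\delta/4)$-close. Chaining the comparisons and adding the exceptional probability for $D$ proves $(\varepsilon,\delta)$-DR, since $(2+e^{1/2})\delta/4\le\delta$.

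On the original scale, the risk is at most

$$\frac1{\sqrt n}+\frac\sigma n=O\Big(\frac1{\sqrt n}+\frac{\Lambda\sqrt d}{\varepsilon n^{3/2}}+\frac{(\Lambda\sqrt d/\varepsilon)^{1/2}}n\Big).$$

The last term is the geometric mean of the first two, so it can be dropped. $\square$
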